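\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\bfseries Building a 422-Point Triple-Sphere Kissing Configuration in 20 Dimensions with Golay Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}\noindent\bfseries\boldmath
The question that divided Newton and Gregory has a natural continuation: how many equal spheres can touch three mutually tangent ones? The answer is the largest size of a spherical code with cosines at most $1/4$. The reinforcement learning system \textit{PackingStar} found such a code with 405 points in dimension 20. Its authors proved it optimal for its own three cosines and suggested that it may be optimal without that restriction. Here we show that it is not. Three layers of the binary Golay code and a cross polytope give 422 points, with all cosines strictly below $1/4$. Related layers improve five more bounds of the same work in dimensions 16--18, one of them from 745 to 960. We also show that the restricted optimum 405 is attained by more than $10^{10}$ pairwise non-isometric codes. Finally, a perturbation of a configuration of Zinoviev and Ericson raises the rational kissing bound in dimension 13 from 1146 to 1154. Every construction is explicit and can be checked by hand.
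\end{quotation}

\section*{Introduction}

The kissing problem, which goes back to Newton and Gregory, counts the unit spheres that can touch one unit sphere without overlapping. If they must touch $k$ mutually tangent unit spheres, their centers form a spherical code with cosines at most $1/(k+1)$ \cite{BS}. The Leech lattice solves these problems for $k=1,2,3$, with codes of 196560, 4600 and 891 points in dimensions 24, 23 and 22 \cite{BS,CK}. In the dimensions just below, exact answers are unknown. For a long time many of the best examples came from the code constructions of Leech and Sloane \cite{LS} and of Ericson and Zinoviev \cite{EZ95,EZ01}.

Ma et al.\ \cite{Ma} improved many of these examples with \textit{PackingStar}, which completes Gram matrices using a chosen finite set of cosines. For $k=3$ they obtained 81, 405 and 567 points in dimensions 12, 20 and 21. The previous value in dimension 20 was 378 \cite{EZ01}. All three sizes are attained by sections of the 891-point code, in a family that they call the Fischer Tower, and all three are optimal for the cosine set $\{-1/2,-1/8,1/4\}$. They suggested that these codes may remain optimal when all cosines up to $1/4$ are allowed, and left the question open.

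Later work has improved their kissing numbers in dimensions 25--31 \cite{TY,Yang} and proved that their most symmetric 81-point code is rigid \cite{Rigid}. Numerical annealing has improved thousands of entries in Cohn's table \cite{Cohn,Vah}. Its two full runs, however, set no record with more than $5.5n$ points in any dimension $n\ge19$ \cite{Vah}.

In this paper we answer the question of Ma et al.\ negatively in dimension 20. We take pieces of the Golay code that are slightly too close to share a sphere, and move some of them off the equator. The same method improves five bounds from the genealogy table of \cite{Ma}. We also give a direct construction of 405-point codes, which shows that the restricted problem has billions of solutions.

Our ingredients are classical. Stacking sign vectors in layers and adding coordinate vectors goes back to \cite{LS,EZ95,EZ01}. The closest relative of our main example is the 554-point code in dimension 21, made of 512 shortened Golay words and 42 coordinate vectors. In dimensions 16--18 we use the known 512-point code \cite{EZ95} and the cross polytopes of the Barnes--Wall lattice, which \cite{Ma} also stacks in its 578-point code. Our use of a sign parity to keep two families apart is the one exploited by Cohn and Li \cite{CL}. The new part is the choice of the pieces and of their positions.

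\subsection*{Building spherical codes from layers}

Write $K(n,\alpha)$ for the largest number of unit vectors in $\R^n$ with pairwise inner products at most $\alpha$. As in \cite{Ma}, the label \texttt{20d422k3} means 422 such vectors in $\R^{20}$ with $\alpha=1/4$.

\begin{definition}[Layer and cap]
Let $A$ be a set of unit vectors in $\R^v$, and let $y\in\R^m$ have $\|y\|<1$. The \emph{layer} of $A$ over $y$ is
\[
A[y]=\bigl\{\bigl(\sqrt{1-\|y\|^2}\,a,\;y\bigr):a\in A\bigr\}\subset S^{v+m-1}.
\]
A \emph{cap} is a point $(0,z)$ with $\|z\|=1$.
\end{definition}

If $\ip ab\le c$, the corresponding points over $y$ and $y'$ have inner product at most
\begin{equation}\label{eq:layer}
c\sqrt{(1-\|y\|^2)(1-\|y'\|^2)}+\ip y{y'} .
\end{equation}
Raising a layer therefore increases its internal cosines and shrinks its cosines with the equator. A layer with room to spare internally can use that room to remove a small conflict with the equator.

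\section*{Results}

\begin{table}[ht]
\centering\small
\caption{\textbf{New lower bounds, compared with those of \cite{Ma}.} The last summand counts the caps when there are any. A star marks the problem restricted to rational Gram matrices.}
\label{tab:main}
\medskip
\begin{tabular}{cclrr}
\toprule
$n$ & $\alpha$ & Construction form & New & Ref.~\cite{Ma}\\
\midrule
20 & $1/4$ & $3\cdot128+38$ & \textbf{422} & 405\\
\midrule
17 & $3/8$ & $512+2\cdot224$ & \textbf{960} & 745\\
18 & $3/8$ & $512+3\cdot224+5$ & \textbf{1189} & 1155\\
17 & $2/5$ & $2\cdot512+192+2$ & \textbf{1218} & 1104\\
16 & $2/5$ & $2\cdot320+190+2$ & \textbf{832} & 771\\
16 & $29/73$ & $2\cdot320+120+2$ & \textbf{762} & 715\\
\midrule
13 & $1/2$ & $816+2\cdot144+48+2$ & $\mathbf{1154}^\star$ & $1146^\star$\\
\bottomrule
\end{tabular}
\end{table}

We prove four theorems. Three of them give the bounds in Table~\ref{tab:main}, and the other counts 405-point codes. The first is proved in the Methods, and the rest in the Supplementary Information.

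\subsection*{A larger triple-sphere kissing configuration in 20 dimensions}

\begin{theorem}[The \texttt{20d422k3} configuration]\label{thm:422}
There are 422 unit vectors in $\R^{20}$ with pairwise inner products at most
\[
s=\frac{5\sqrt{1241}-25}{608}=0.24858\ldots
\]
In particular, $K(20,1/4)\ge422$.
\end{theorem}

Thus 422 non-overlapping unit spheres can touch three mutually tangent unit spheres in $\R^{22}$. The 405-point code fails to be optimal in both senses: there is a code with more points and a larger minimal angle.

Fixing five coordinates of the Golay code leaves a set of 128 sign vectors in $\R^{19}$. Cosines within one such set are at most $3/19$, well below $1/4$. Cosines between neighboring sets reach $5/19$, just above it. We keep one set on the equator and move two of its neighbors to heights $\pm\sqrt7/8$. Their cosines with the equator fall to $\frac14\sqrt{75/76}$, and the 38 coordinate vectors still fit. A small change of height then gives $s$.

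\subsection*{New bounds from layers in dimensions 16--18}

\begin{theorem}[Five genealogy bounds]\label{thm:five}
We have
\begin{gather*}
K(17,3/8)\ge960,\qquad K(18,3/8)\ge1189,\qquad K(17,2/5)\ge1218,\\
K(16,2/5)\ge832,\qquad K(16,29/73)\ge762 .
\end{gather*}
\end{theorem}

Here the pieces are 512-point codes of maximal cosine $1/3$ in $\R^{16}$ and unions of mutually unbiased cross polytopes. Cosines between the two kinds reach $1/\sqrt6=0.408\ldots$, slightly more than each target. For $\alpha=3/8$ we raise the cross polytopes. For the other targets we raise the 512-point codes, or hyperplane sections of them.

\subsection*{Billions of optimal configurations under prescribed inner products}

The \texttt{20d405k3} \emph{constellation} of \cite{Ma} is the set of isometry classes of largest codes in $\R^{20}$ with cosines in $\{-1/2,-1/8,1/4\}$. It is shown there to have more than one member.

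\begin{theorem}[Size of the constellation]\label{thm:many}
There are at least
\[
\tfrac{27}{80}\,(2^{35}-1)>1.15\times10^{10}
\]
pairwise non-isometric sets of 405 unit vectors in $\R^{20}$ whose pairwise inner products lie in $\{-1/2,-1/8,1/4\}$.
\end{theorem}

Each of these codes is a union of fifteen ternary parity-check codes of length four. Inner products between different pieces are admissible whatever the checks are, so the fifteen checks can be chosen independently.

\subsection*{A larger rational configuration in 13 dimensions}

The rational kissing configuration of \cite{Ma} has 1146 points. It lies between the rational 1130 of Leech and Sloane \cite{LS} and the irrational 1154 of Zinoviev and Ericson \cite{ZE}. We observe that the 48 irrational points of the latter can be moved.

\begin{theorem}[A rational \texttt{13d1154k1} configuration]\label{thm:rat}
There are 1154 unit vectors in $\frac1{44}\mathbb Z^{13}$ with pairwise inner products at most $1/2$.
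\end{theorem}

\section*{Discussion}

An exact certificate for a natural cosine set, a large symmetry group and descent from an optimal parent code do not together imply unrestricted optimality. The most symmetric 405-point code has all three properties and is exceeded by 17 points. The larger code has an irrational Gram matrix, although each of its layers comes from a rational one. This suggests that a search over finite cosine sets should be followed by a continuous adjustment of the pieces that it finds.

All bounds in Table~\ref{tab:main} are lower bounds, and we do not claim that any is sharp. The unrestricted optimality of the 81-, 567- and 352-point codes of \cite{Ma} is not decided here. Theorem~\ref{thm:rat} does not improve the ordinary kissing number, and its cosines are not all multiples of $1/4$ as those of \cite{Ma} are. Our comparisons are with published values. The online version of \cite{Cohn} changes often, and we have not compared against its current state.

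\section*{Methods}

\paragraph{The Golay code.}
Let $\mathcal G\subset\F_2^{24}$ be the extended binary Golay code, and identify words with subsets. We use the following standard facts \cite{CS}. The code is self-dual of dimension 12, contains the all-one word, has minimum weight 8, and has all weights divisible by 4. Its words of weight 8, the \emph{octads}, form a Steiner system $S(5,8,24)$.

It follows that two words meet in an even number of points, and that distinct octads meet in at most four. Any two, three or four points lie in 77, 21 or 5 octads, respectively. Since the dual distance is 8, all patterns occur equally often on any set of at most seven coordinates.

\paragraph{Three layers.}
For $p\in\F_2^5$ put
\[
B_p=\Bigl\{\tfrac1{\sqrt{19}}\bigl((-1)^{c_1},\dots,(-1)^{c_{19}}\bigr):(p,c)\in\mathcal G\Bigr\}.
\]
Then $|B_p|=2^{12}/2^5=128$. Distinct words $(p,c)$ and $(q,c')$ satisfy $d(c,c')\ge8-d(p,q)$, where $d$ is Hamming distance. The corresponding vectors $a\in B_p$ and $b\in B_q$ therefore satisfy
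\begin{equation}\label{eq:golay}
\ip ab=\frac{19-2d(c,c')}{19}\le\frac{3+2d(p,q)}{19}.
\end{equation}
Let $I=\{\pm e_1,\dots,\pm e_{19}\}$. For $0<h<1$ define
\[
X_h=I[0]\;\cup\;B_{00000}[0]\;\cup\;B_{10000}[h]\;\cup\;B_{01000}[-h]\subset S^{19}.
\]
We call $B_{00000}[0]$ the middle layer and the last two the outer layers.

\begin{proof}[Proof of Theorem~\ref{thm:422}]
Put $r=\sqrt{1-h^2}$. By \eqref{eq:layer} and \eqref{eq:golay}, the inner products of different points in the list are bounded as follows.
\[
\begin{array}{l|c|c}
\text{pair}&\text{bound}&\text{value at }h=\sqrt7/8\\ \hline
\text{one point in }I[0]&1/\sqrt{19}&0.2294\ldots\\
\text{both in the middle layer}&3/19&0.1578\ldots\\
\text{middle layer and an outer layer}&5r/19&\frac14\sqrt{75/76}\\
\text{both in one outer layer}&1-16r^2/19&1/4\\
\text{opposite outer layers}&26r^2/19-1&7/32
\end{array}
\]
All bounds are less than 1, so the $38+3\cdot128=422$ points are distinct. The last column already proves $K(20,1/4)\ge422$.

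The number $s$ is the positive root of $304s^2+25s-25=0$. Take $r=19s/5=0.9446\ldots$ The third bound is then $s$, and the fourth is $1-304s^2/25=s$. The fifth is $(5-13s)/8=0.2210\ldots$, and the first two are unchanged. Hence every inner product is at most $s$.
\end{proof}

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Information\end{center}

\section{Construction mechanisms in dimensions 16--18}

This section extracts a supply of layers in $\R^{16}$ from one octad and assembles them into the codes of Theorem~\ref{thm:five}.

\subsection{The pieces attached to an octad}

Let $O=\{1,\dots,8\}$ be an octad, and let $E$ be the set of the other sixteen coordinates. We abbreviate $\{1,2\}$ to $12$, and so on. For $T\subset O$ of even size put
\[
C_T=\{S\subset E:S\cup T\in\mathcal G\}.
\]
Every word meets $O$ evenly, and any seven coordinates are free, so $|C_T|=32$. Both $O$ and $E$ are words. Hence $C_T=C_{O\setminus T}$, and $C_T$ is closed under complement in $E$. For $S\in C_T$ and $S'\in C_U$ we have
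\begin{equation}\label{eq:parity}
S\sd S'\in C_{T\sd U},\qquad |S\cap S'|\equiv|T\cap U|\pmod2 .
\end{equation}
By the weight conditions, the members of $C_T$ have size $0$, $8$ or $16$ if $|T|\in\{0,8\}$. They have size $6$ or $10$ if $|T|\in\{2,6\}$, and size $4$, $8$ or $12$ if $|T|=4$.

If $|T|=4$, the four other octads through $T$ give four 4-sets in $C_T$, and these partition $E$. If $|T|=2$, then $\binom62\cdot4=60$ octads through $T$ meet $O$ in four points. So $C_T$ contains $77-1-60=16$ sets of size 6. A given point of $E$ lies in $21-\binom62=6$ of them and is avoided by the other ten.

Define the following sets of unit vectors in $\R^E$.
\begin{itemize}
\item For $|T|=2$, the set $W_T$ consists of the vectors with entries $\pm1/\sqrt6$ on a 6-set in $C_T$, zero elsewhere, and with sign product $-1$. It has 512 points.
\item For $|T|=4$ and $\varepsilon=\pm1$, the set $P_T^\varepsilon$ consists of the vectors with entries $\pm1/2$ on a 4-set in $C_T$, zero elsewhere, and with sign product $\varepsilon$.
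\item For $|U|$ even, the set $F_U$ consists of the vectors with entries $-1/4$ on a set $S\in C_U$ and $+1/4$ elsewhere.
\item Finally, $F_\infty=\{\pm e_i:i\in E\}$.
\end{itemize}
We call sets of the last three kinds \emph{frames}. Each has 32 points.

\begin{lemma}\label{lem:pieces}
Inner products of distinct vectors satisfy the following bounds.
\begin{enumerate}
\item They are at most $1/3$ within $W_T$, and at most $1/2$ between $W_{12}$ and $W_{13}$.
\item They are at most $0$ within a frame, and at most $1/2$ within the union of all frames.
\item They are at most $1/4$ between $F_\infty$ and $F_U$; between $F_U$ and $F_{U'}$ if $|U\sd U'|=2$; between $P_T^\varepsilon$ and $P_{T'}^{\varepsilon'}$ if $|T\cap T'|=3$; and between $P_T^\varepsilon$ and $F_U$ if $\varepsilon=-(-1)^{|T\cap U|}$.
\item They are at most $1/\sqrt6$ between $W_T$ and $F_\infty$; between $W_T$ and $P_{T'}^\varepsilon$ if $T\subset T'$; and between $W_T$ and $F_U$ if $|T\cap U|$ is even.
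\end{enumerate}
The bounds between two sets in (1), (3) and (4) hold for all pairs, so those sets are disjoint.
\end{lemma}

\begin{proof}
(1) Two vectors of $W_T$ with the same support differ in at least two signs. Two different supports come from octads through $T$, so they share at most two points. In both cases the inner product is at most $2/6$. Supports from $W_{12}$ and $W_{13}$ come from distinct octads through the point 1, so they share at most three points.

(2) Within $P_T^\varepsilon$, two vectors have disjoint supports or differ in two or four signs. Within $F_U$ they differ in 8 or 16 signs. For the second claim, every nonempty member of any $C_T$ has at least four points. By \eqref{eq:parity}, two distinct vectors of full support thus differ in at least four signs, and two distinct 4-sets share at most two points. Two distinct vectors on the same 4-set have inner product at most $1/2$. So do two frame vectors whose supports have different sizes.

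(3) The first case is immediate. In the second, the vectors differ in 6 or 10 signs. In the third, the two octads share three points of $O$, so the supports share at most one. In the fourth, the inner product is a sum of four terms $\pm1/8$. By \eqref{eq:parity} their sign product is $\varepsilon(-1)^{|T\cap U|}=-1$, so the sum is at most $2/8$.

(4) The first case is immediate. In the second, the supports share at most two points, giving at most $2/(2\sqrt6)$. In the third, the inner product is a sum of six terms $\pm1/(4\sqrt6)$. Their sign product is $-1$ by \eqref{eq:parity}, so the sum is at most $4/(4\sqrt6)$.
\end{proof}

\subsection{Two codes with maximal cosine $3/8$}

Put $U_3=\emptyset$, $U_4=46$ and $U_5=36$. For $i=3,4,5$ define
\[
A_i=F_{U_i}\;\cup\;F_{U_i\cup12}\;\cup\bigcup_{j\in\{3,\dots,8\}\setminus\{i\}}P_{12ij}^{\varepsilon_{ij}},
\qquad \varepsilon_{ij}=-(-1)^{|\{i,j\}\cap U_i|}.
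\]

\begin{lemma}\label{lem:clusters}
Each $A_i$ has 224 points. Its cosines are at most $1/4$ internally, at most $1/\sqrt6$ with $W_{12}$, and at most $1/2$ with $A_j$ for $j\ne i$.
\end{lemma}

\begin{proof}
Any two of the seven frames in $A_i$ are covered by Lemma~\ref{lem:pieces}(3), and each is covered by Lemma~\ref{lem:pieces}(4) with $T=12$. By Lemma~\ref{lem:pieces}(2), it remains to show that the $A_i$ are disjoint.

If $C_T$ and $C_U$ have a common member, then $T\sd U$ is a word inside $O$, so it is $\emptyset$ or $O$. The six index sets $U_i$ and $U_i\cup12$ are distinct and avoid the point 8. Hence the six frames of type $F$ are disjoint. Two sets of the form $12ij$ are never complementary in $O$. Hence frames of type $P$ in $A_i$ and $A_j$ can share a support only when both have index $12ij$. Their sign products are then opposite, since
\[
(\varepsilon_{34},\varepsilon_{43})=(\varepsilon_{35},\varepsilon_{53})=(-1,1),\qquad(\varepsilon_{45},\varepsilon_{54})=(1,-1).\qedhere
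\]
\end{proof}

\begin{proposition}\label{prop:38}
$K(17,3/8)\ge960$ and $K(18,3/8)\ge1189$.
\end{proposition}

\begin{proof}
Take $W_{12}[0]$ together with layers $A_i[u_i/\sqrt6]$, where the $u_i$ are unit vectors in $\R^m$. Cosines within $W_{12}[0]$ are at most $1/3$. By \eqref{eq:layer}, those between it and a raised layer are at most $\sqrt5/6<3/8$. Within a raised layer they are at most $\frac5{24}+\frac16=\frac38$. Between raised layers they are at most $\frac5{12}+\frac16\ip{u_i}{u_j}$, which is at most $3/8$ when $\ip{u_i}{u_j}\le-1/4$.

For $m=1$, use $A_3$ and $A_4$ with $u_3=1$ and $u_4=-1$. This gives $512+448=960$ points.

For $m=2$, place $u_3,u_4,u_5$ at angles $54^\circ,-54^\circ,180^\circ$. Their inner products are at most $\cos108^\circ<-1/4$. Add five caps at angles $0^\circ,\pm78^\circ,\pm146^\circ$. Two caps have inner product at most $\cos68^\circ=0.3746\ldots$ A cap and a raised point have inner product at most $(\cos24^\circ)/\sqrt6=0.3729\ldots$ This gives $512+672+5=1189$ points.
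\end{proof}

\subsection{Three codes with maximal cosine at most $2/5$}

\begin{proposition}\label{prop:25}
$K(17,2/5)\ge1218$, $K(16,2/5)\ge832$ and $K(16,29/73)\ge762$.
\end{proposition}

\begin{proof}
Each code has the form
\[
V[h]\;\cup\;V'[-h]\;\cup\;Z[0]\;\cup\;\{(0,1),(0,-1)\},
\]
where $V\subset W_{12}$ and $V'\subset W_{13}$. Suppose that $Z$ has internal cosines at most $1/3$, and cosines at most $c$ with $V\cup V'$. By \eqref{eq:layer} and Lemma~\ref{lem:pieces}(1), all cosines of the code are at most
\begin{equation}\label{eq:two}
\max\Bigl\{\frac{1+2h^2}3,\ \frac{1-3h^2}2,\ c\sqrt{1-h^2},\ h\Bigr\}.
\end{equation}

For the first code take $V=W_{12}$, $V'=W_{13}$ and
\[
Z=F_\infty\cup N,\qquad N=F_\emptyset\cup F_{45}\cup F_{46}\cup F_{47}\cup F_{48}.
\]
By Lemma~\ref{lem:pieces}, $Z$ has 192 points and internal cosines at most $1/4$, and we may take $c=1/\sqrt6$. At $h^2=1/10$ the bound \eqref{eq:two} is $2/5$. The code has $1024+192+2=1218$ points in $\R^{17}$.

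For the other two codes fix a coordinate $z\in E$. Let $V$ and $V'$ consist of the vectors of $W_{12}$ and $W_{13}$ that vanish at $z$. Each has $10\cdot32=320$ points, and we regard them as subsets of $\R^{15}$.

For the second code, delete coordinate $z$ from the 160 vectors of $N$ and normalize. Let $Z$ consist of these and the 30 coordinate vectors of $\R^{15}$. Two vectors of $N$ differ in at least six signs, and at least five of these survive. Hence the internal cosines of $Z$ are at most $5/15$. Normalizing multiplies inner products with $V\cup V'$ by $4/\sqrt{15}$, so we may take $c=4/\sqrt{90}$. At $h^2=1/10$ we have $c\sqrt{1-h^2}=2/5$, and \eqref{eq:two} is again $2/5$. The code has $640+190+2=832$ points in $\R^{16}$.

For the third code, let $Z$ consist of the vectors of $P_{123j}^{+1}$, $4\le j\le8$, that vanish at $z$. There are $5\cdot24=120$ of them. By Lemma~\ref{lem:pieces} their cosines are at most $1/4$, and we may take $c=1/\sqrt6$. At $h^2=1/12$ the bound \eqref{eq:two} is $\sqrt{11/72}<0.391<29/73$. The code has $640+120+2=762$ points in $\R^{16}$.
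\end{proof}

Propositions~\ref{prop:38} and~\ref{prop:25} prove Theorem~\ref{thm:five}.

\section{The \texttt{20d405k3} constellation}

This section constructs $24^{15}$ codes with the prescribed cosines and then bounds the number that can be isometric to one another. They belong to the constellation because no code in $\R^{20}$ with these cosines has more than 405 points \cite[Theorem~1]{Ma}.

\subsection{Fifteen independent parity checks}

Call the 2-subsets of $\{1,\dots,6\}$ \emph{duads} and its 3-subsets \emph{triples}. The twenty triples form ten complementary pairs $\{A,A^c\}$. Split $\R^{20}$ into ten orthogonal planes $H_A=H_{A^c}$. In each plane choose equilateral triangles of unit vectors
\[
Y_A=\{y_A(t):t\in\F_3\},\qquad y_{A^c}(t)=-y_A(t).
\]
A duad $D$ lies in four triples, and their four planes are distinct. For each $D$ choose an affine hyperplane $L_D\subset\F_3^4$ of the form
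\[
\sum_{A\supset D}\lambda_{D,A}\,t_A=c_D,\qquad\lambda_{D,A}=\pm1,\quad c_D\in\F_3 .
\]
There are $2^4\cdot3/2=24$ such hyperplanes. For a choice $L=(L_D)_D$ put
\[
X_{L,D}=\Bigl\{\frac12\sum_{A\supset D}y_A(t_A):t\in L_D\Bigr\},\qquad X_L=\bigcup_DX_{L,D}.
\]

\begin{proposition}\label{prop:405}
Each $X_L$ consists of $15\cdot27=405$ unit vectors with pairwise inner products in $\{-1/2,-1/8,1/4\}$.
\end{proposition}

\begin{proof}
Two words of $L_D$ are at distance $k\in\{2,3,4\}$, and their vectors have inner product $1-3k/8$. Two intersecting duads use exactly one common plane, with the same triangle. The inner product is then $\frac14\cdot1$ or $\frac14\cdot(-\frac12)$. Two disjoint duads use exactly two common planes, with opposite triangles in both. The inner product is then $\frac14(a+b)$ with $a,b\in\{-1,\frac12\}$.
\end{proof}

\subsection{Recovering the ten planes}

The differences $y_A(t)-y_A(t')$ with $t\ne t'$ are 60 vectors of squared length 3, six in each plane. Call them \emph{roots}, and let $R$ be the lattice that they generate. Let $\Lambda$ be the lattice generated by all $y_A(t)$. Both are orthogonal sums of ten hexagonal lattices, and $\Lambda/R\cong\F_3^{10}$. Let $M_L\subset\Lambda$ be generated by the vectors $2(x-x')$ with $x,x'\in X_L$. Call $L$ \emph{full} if $R\subset M_L$.

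\begin{lemma}\label{lem:full}
At most $2^{10}\,3^{15}$ choices of $L$ are not full.
\end{lemma}

\begin{proof}
For $A\supset D$ put $\Delta_{D,A}=\{y_A(t+\lambda_{D,A})-y_A(t):t\in\F_3\}$. The six roots in $H_A$ form two opposite triangles, and $\Delta_{D,A}$ is one of them. Changing the sign of $\lambda_{D,A}$ gives the other.

Let $A\ne B$ be triples containing $D$, and let $t,t'\in\F_3$. Some word of $L_D$ has $(t_A,t_B)=(t,t'+\lambda_{D,B})$. Replacing these two entries by $(t+\lambda_{D,A},t')$ gives another word of $L_D$. Taking the difference of the two vectors, we see that every element of $\Delta_{D,A}$ is congruent modulo $M_L$ to every element of $\Delta_{D,B}$. So the twelve roots attached to $D$ have a common class $\rho_D\in\Lambda/M_L$. Each triangle sums to zero, so $3\rho_D=0$.

Any two duads share a plane. Hence there is a class $\rho$ with $\rho_D=\pm\rho$ for all $D$, and every root has class $\pm\rho$. If $L$ is not full, then $\rho\ne0$, and so $\rho\ne-\rho$. In each plane exactly one of the two root triangles then has class $\rho$. These ten binary choices determine each vector $(\lambda_{D,A})_A$ up to a common sign. That leaves three possibilities for each $L_D$.
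\end{proof}

\begin{lemma}\label{lem:roots}
If $L$ is full, the vectors of squared length 3 in $M_L$ are exactly the roots.
\end{lemma}

\begin{proof}
View a class in $\Lambda/R$ as a function $f$ from triples to $\F_3$ with $f(A^c)=-f(A)$. The vector $y_A(t)$ has value $1$ at $A$, value $-1$ at $A^c$, and value $0$ elsewhere. For $x\in X_{L,D}$, the class of $2x$ is then $A\mapsto|D\cap A|-1$. So every vector of $M_L$ has a class of the form
\[
f(A)=\sum_{i\in A}w_i,\qquad w\in\F_3^6,\quad\sum_iw_i=0 .
\]
The three values occur in $w$ with multiplicities that are congruent modulo 3. In some order these are $(6,0,0)$, $(4,1,1)$, $(3,3,0)$ or $(2,2,2)$. Three elements of $\F_3$ sum to zero exactly when they are all equal or all different. Hence $f$ is nonzero on 0, 6, 9 or 6 complementary pairs, respectively.

A vector of $M_L\setminus R$ therefore has nonzero components in at least six planes, and its squared length is at least 6. The vectors of squared length 3 in $R$ are the roots.
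\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $L$ and $L'$ be full, and let $g$ be an orthogonal map with $gX_L=X_{L'}$. Then $gM_L=M_{L'}$. By Lemma~\ref{lem:roots}, $g$ permutes the roots, and hence the ten planes.

The piece $X_{L,D}$ is recognized by the four planes in which its vectors have nonzero components. So $g$ induces a permutation of the duads. Two duads intersect exactly when they share one plane, so this permutation is an automorphism of the line graph of $K_6$. Such an automorphism permutes the six cliques of size five, and is therefore induced by some $\tau\in S_6$.

The plane $H_A$ is the only one shared by two duads inside $A$. Hence $gH_A=H_{\tau A}$. For $D\subset A$, the projection of $2X_{L,D}$ to $H_A$ is $Y_A$. Hence $gY_A=Y_{\tau A}$. Thus $g$ is determined by $\tau$ and ten bijections between triangles, and there are at most $720\cdot6^{10}$ possible maps $g$.

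The set $X_{L'}$ determines $L'$, so each isometry class contains at most $720\cdot6^{10}$ full choices. By Lemma~\ref{lem:full}, the number of classes is at least
\[
\frac{24^{15}-2^{10}\,3^{15}}{720\cdot6^{10}}=\frac{27}{80}\,(2^{35}-1).\qedhere
\]
\end{proof}

\section{The rational \texttt{13d1154k1} configuration}

We use two classical codes \cite{LS}, \cite[Ch.~5]{CS}. There are 51 four-element subsets of $\{1,\dots,12\}$ that pairwise share at most two points. There is also a set $J\subset\{\pm1\}^{12}$ of 144 vectors with pairwise Hamming distance at least 4.

\begin{proof}[Proof of Theorem~\ref{thm:rat}]
With indices modulo 12, put
\[
w_i=\frac{19e_i+e_{i+1}+e_{i+2}}{22}.
\]
Then $\|w_i\|^2=363/484=3/4$ and $\|w_i\|_1=21/22$. Also $|\ip{w_i}{w_j}|\le20/484$ for $i\ne j$. Take the following unit vectors in $\R^{12}\oplus\R$.
\begin{enumerate}
\item[(a)] The $51\cdot16=816$ vectors with entries $\pm1/2$ on one of the 51 subsets and zero elsewhere.
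\item[(b)] The 288 vectors $(u/4,\pm1/2)$ with $u\in J$.
\item[(c)] The 48 vectors $(\pm w_i,\pm1/2)$.
\item[(d)] The two caps $(0,\pm1)$.
\end{enumerate}
This is the configuration of \cite{ZE} with $\frac{\sqrt3}2e_i$ replaced by $w_i$.

Inner products within (a), between (a) and (b), and with a cap are at most $1/2$. Between (a) and (c) they are at most $21/44$. Two points at opposite heights $\pm1/2$ have inner product at most $\frac34-\frac14$. At equal heights, the bound is $\frac4{16}+\frac14$ within (b), $\frac{21}{88}+\frac14$ between (b) and (c), and $\frac{20}{484}+\frac14$ within (c). None of these exceeds $1/2$, and there are $816+288+48+2=1154$ points.
\end{proof}

\end{document}
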